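# TESTING FOR OUTLIERS IN A HIDDEN FUNCTION WITH NOISY VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a hidden function on $N$ arguments takes at most $\ell$ values. Its outliers, the values taken at most $k$ times, can be found by non-adaptive OR queries whose number depends only polylogarithmically on $N$. We ask what happens when repeated values are equal only *up to noise*. Values are bit strings, two copies of one value differ in at most $r$ positions, and copies of different values differ in at least $cr$ positions, where $c>1$.

In high dimension, every deterministic query system now needs $N$ queries. For randomized systems we determine the exact exponent. Put $n=N/k$ and write $\ell=n^{\sin^2\varphi}$. If $\ell\to\infty$, the optimal number of queries is
$$k\cdot n^{\sin^2\min\{\varphi+\theta,\ \pi/2\}+o(1)},\qquad \theta=\arccos(1-1/c).$$
Thus noise rotates the exponent of the noiseless cost $k\ell$ by a fixed angle. For $\ell=2$ the optimum is $k\,n^{1/(2c-1)+o(1)}$. The upper bounds come from filters chosen independently of the data. The lower bounds hold for arbitrary OR queries, even if the user only has to decide whether an outlier exists.

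## 1 INTRODUCTION

The problem of Testing for Hidden Function's Outliers (HFO) was introduced in Anonymous (n.d.). An adversary hides a function $f:[N]\to[M]$ with at most $\ell$ values. A user submits sets of pairs $(x,v)$ and learns, for each set, whether it contains a pair with $f(x)=v$. That work constructs one fixed sequence of $(k+\ell)k\ell\,\mathrm{polylog}(N,M)$ queries which reveals every value taken at most $k$ times, together with its preimage.

The construction relies on normal values being repeated exactly. A query that omits one value is then unaffected by all the arguments mapped to it, however many there are. Repeated measurements of one object are seldom identical, and data mining often defines an outlier as a point with few *neighbors* (Knorr & Ng, 1998). After a small perturbation, $f$ may have $N$ distinct values, although its outliers are plainly the same as before.

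This leads to our question: *how many OR queries does it take to find the outliers when equal values are replaced by close values?*

### 1.1 THE PROBLEM OF TESTING FOR OUTLIERS AMONG NOISY VALUES

Identify $[M]$ with $\{0,1\}^d$, and let $\Delta$ be the Hamming distance. Let $r>0$ and $c>1$. A function $f:[N]\to\{0,1\}^d$ is *$(\ell,r,c)$-clustered* if $[N]$ splits into at most $\ell$ *classes* such that

- $\Delta(f(x),f(x'))\le r$ when $x,x'$ are in the same class, and
- $\Delta(f(x),f(x'))\ge cr$ otherwise.

The classes are determined by $f$. A class is *rare* if it has at most $k$ members. In the *noisy HFO* problem the user knows the parameters and must output exactly the pairs $(x,f(x))$ with $x$ in a rare class. The *decision version* asks only whether a rare class exists. Taking $r\le 1/c$ gives back HFO.

A *query* is any set $Q\subseteq[N]\times\{0,1\}^d$. Its feedback is 1 if it contains a pair $(x,f(x))$, and 0 otherwise. A *query system* (QS) of length $\tau$ consists of $\tau$ queries, all chosen before any feedback arrives, and a decoder. A *universal* QS is deterministic and correct for every clustered function. A *randomized* QS is correct with probability at least $2/3$ for each clustered function.

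Throughout, $k\ge1$, $n=N/k$ and $2\le\ell\le n$. Define $\varphi,\theta\in[0,\pi/2]$ and $\rho$ by
$$\ell=n^{\sin^2\varphi},\qquad \cos\theta=1-\frac1c,\qquad \rho=\sin^2\min\{\varphi+\theta,\pi/2\}.$$
Then $\sin^2(\theta/2)=1/(2c)$ and $\tan^2(\theta/2)=1/(2c-1)$. The lower bounds concern the high-dimensional regime
$$N\to\infty,\qquad c\text{ fixed},\qquad k\le N^{1-\Omega(1)},\qquad r=\omega(\log N),\qquad r=o(d). \tag{H}$$
For example, $r=\log^2N$ and $d=\log^3N$ are allowed.

### 1.2 OUR TECHNICAL CONTRIBUTION

Assume (H) and $d=N^{o(1)}$. Theorems 1 and 2 show that the shortest randomized QS has length
$$k\,n^{\rho+o(1)}\quad\text{if }\ell\to\infty,\qquad\qquad k\,n^{1/(2c-1)+o(1)}\quad\text{if }\ell=2.$$
The decision version has the same exponents. Theorem 3 shows that a universal QS needs $N$ queries, already for $\ell=2$. For comparison, $Nd$ queries read the whole function.

The formula has two notable consequences.

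- For $\ell\to\infty$ with $\ell=n^{o(1)}$, the exponent is $(2c-1)/c^2$. It is positive for every fixed separation, and below 1 for every $c>1$.
- Pooling saves a polynomial factor over reading the function exactly when $\ell$ is polynomially smaller than $n^{(1-1/c)^2}$.

For $c=2$ and $k=1$, the optimal lengths are as follows, up to factors $N^{o(1)}$.

| Number of classes | Exact values, randomized | Noisy values, randomized | Noisy values, universal |
|---|---|---|---|
| $2$ | $1$ | $N^{1/3}$ | $N$ |
| $\log N$ | $1$ | $N^{3/4}$ | $N$ |
| $N^{1/4}$ | $N^{1/4}$ | $N$ | $N$ |

### 1.3 WHY EARLIER METHODS DO NOT DETERMINE THE LENGTH

The system of Anonymous (n.d.) would have to be run with image size $N$. We know of no earlier work on OR queries in the noisy setting. The closest results concern geometric data streams, where our $c$ corresponds to the *square* of a ratio of Euclidean distances.

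Chen & Zhang (2016) use well-separated groups to model near-duplicates. Indyk (2003) detects distant points by random projections. Consistent hashing (Czumaj et al., 2022) maps each small cluster to few buckets, and moderate dimension reduction (Jiang et al., 2024) gives clustering sketches with exponent $O(1/c)$ in our notation. Khanna et al. (2025) and Padaki et al. (2026) prove polynomial space lower bounds for estimating the diameter in dynamic streams, the latter with exponent $\tilde\Omega(1/c)$ in Euclidean space. These results suggest a polynomial cost. They concern a different model and do not give its exact dependence on $c$ and $\ell$.

The numbers $1/(2c-1)$ and $(2c-1)/c^2$ also occur in data-dependent near neighbor search, as the balanced exponent and the query exponent for near-linear space (Andoni et al., 2017). Those data structures are built after seeing the points, whereas our queries must be fixed without knowing where any class lies.

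**Paper overview.** Section 2 constructs the QS, with an improvement for two classes in Section 2.1. Section 3 proves the lower bounds. Appendices A and B cover extensions, open questions and limitations.

## 2 RANDOMIZED QS FOR NOISY HFO

In this section we regard the codomain as the set $\Omega=r^{-1/2}\{0,1\}^d$ in a Euclidean space of dimension at least two. The values of one class then have diameter at most 1. Values of different classes are at distance at least $\sqrt c$.

**Main ideas of the construction.** Sampling arguments at rate about $1/k$ leaves at most about $n$ of them, and often exactly one from a given rare class. It remains to find a random *filter* $S\subseteq\Omega$ that contains the value of this argument and none of the other sampled values.

We associate with each value the region under a Gaussian density centered at a multiple of it. The value enters $S$ if its region contains a point of a Poisson process. This is the idea of correlated sampling (Kleinberg & Tardos, 2002; Holenstein, 2007). Regions from one class overlap heavily, so avoiding a class is cheaper than avoiding its members separately. We spread the Gaussians just far enough that the outlier keeps a constant fraction of its region to itself. An isolated pair is then read by standard bit tests, as in Cormode & Muthukrishnan (2005).

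> **Step 1: Parameters.** Let $q=\lceil n/\ell\rceil$, $X=\sqrt{2\ln(16\ell)}$ and $Y=\sqrt{2\ln q}$. Write $(X,Y)=Z(\sin\psi,\cos\psi)$ with $Z>0$ and $0<\psi\le\pi/2$. Put
> $$t=Z\sin(\psi+\theta/2),\qquad \lambda=\frac{2(t+1)}{\sqrt c},\qquad \xi=Y-\frac\lambda{\sqrt2},$$
> $$\Gamma=qe^{-\xi^2/2},\qquad T=ne^{-\max\{\xi,0\}^2/2},\qquad \delta_0=\frac1{200T}.$$
>
> **Step 2: Drawing a filter.** If $\xi\le0$, put each $v\in\Omega$ in $S$ independently with probability $1/(2n)$. Otherwise, let $\gamma_v$ be the density of $\mathcal N(\lambda v,I)$, and let $H_v=\{(g,h):0\le h\le\gamma_v(g)\}$. Draw a Poisson process of points $(g,h)$ with constant intensity $\mu=1/(4\ell\Gamma)$. Put $v$ in $S$ if $H_v$ contains a point of the process.
>
> **Step 3: Pools.** For every power of two $p\in(\frac1{4N},\frac1{2k}]$, draw $\lceil128k\ln N/\delta_0\rceil$ independent pools $A\times S$. Here $S$ is a fresh filter, and $A$ contains each argument independently with probability $p$.
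>
> **Output.** Encode pairs $(x,v)$ by $\lceil\log_2N\rceil+d$ bits. For each pool and each bit position, query the part of the pool where this bit is 0 and the part where it is 1.

*Figure 1: Construction of the QS.*

> **Decode.** If, for a pool, exactly one of the two queries is positive at every bit position, record the pair spelled by the answers.
>
> **Verify.** Group the distinct recorded pairs, joining two pairs when their values are within Hamming distance $r$.
>
> **Output.** All pairs in groups of size at most $k$.

*Figure 2: Decoding.*

**Theorem 1.** *For all $c>1$, $r>0$ and $2\le\ell\le n$, the QS of Figures 1 and 2 solves noisy HFO with probability at least $1-1/N$. Its length is at most*
$$k\,n^{\rho}\,e^{O(\sqrt{\ln n})}\log N\,\log(NM).$$
*For $\ell=2$, the filter of Section 2.1 replaces $\rho$ by $1/(2c-1)$.*

*Proof.* **Useful notation.** Call $(y,V)$ *admissible* if $y\in\Omega$, the set $V\subseteq\Omega$ has at most $n$ points, $V$ is a union of at most $\ell-1$ sets of diameter at most 1, and $\|v-y\|\ge\sqrt c$ for all $v\in V$. The main task is to prove the *isolation property*
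$$\Pr[y\in S,\ S\cap V=\emptyset]\ge\delta_0\qquad\text{for every admissible }(y,V). \tag{1}$$

Fix such a pair. Split $V$ into at most $\ell+n/q\le2\ell$ *groups*, each with at most $q$ points and diameter at most 1. By Jung's theorem, each group lies in a ball of radius $1/\sqrt2$.

Write $\hat v=(v-y)/\|v-y\|$. Each group has an *axis*: a unit vector $e$ that makes an angle at most $\theta/2$ with every $\hat v$ from the group. Indeed, for $v,v'$ in the group,
$$1\ge\|v-v'\|^2\ge\|v-y\|\,\|v'-y\|\,\|\hat v-\hat v'\|^2\ge c\,\|\hat v-\hat v'\|^2.$$
Hence $\langle\hat v,\hat v'\rangle\ge1-1/(2c)=\cos^2(\theta/2)$. The shortest vector $w$ in the convex hull of these unit vectors therefore satisfies $\langle w,\hat v\rangle\ge\|w\|^2\ge\cos^2(\theta/2)$. Take $e=w/\|w\|$. We can thus write
$$\hat v=e\cos\omega_v+e_v\sin\omega_v,\qquad 0\le\omega_v\le\theta/2, \tag{2}$$
where $e_v$ is a unit vector orthogonal to $e$.

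**The rotation.** We have $\lambda/\sqrt2=2(t+1)\sin(\theta/2)$ and $2\sin(\theta/2)\sin(\psi+\theta/2)=\cos\psi-\cos(\psi+\theta)$. Therefore
$$\xi=Z\cos(\psi+\theta)-2\sin(\theta/2)=Y\cos\theta-X\sin\theta-2\sin(\theta/2). \tag{3}$$
Also $Y\ge\sqrt{2\ln n}\cos\varphi$ and $X\le\sqrt{2\ln n}\sin\varphi+\sqrt{2\ln16}$. It follows that $\xi\ge\sqrt{2\ln n}\cos(\varphi+\theta)-4$, and so
$$T\le n^\rho e^{4\sqrt{2\ln n}}. \tag{4}$$

If $\xi\le0$, then $T=n$ and the probability in (1) is at least $1/(4n)\ge\delta_0$. To finish the proof of (1), assume $\xi>0$. By (3), this gives $\psi+\theta<\pi/2$.

**The regions of a group cover volume at most $2\Gamma$.** Let $z$ be the center of a ball of radius $1/\sqrt2$ containing the group, and let $\gamma_z$ be the density of $\mathcal N(\lambda z,I)$. With $v$ ranging over the group,
$$\operatorname{vol}\Big(\bigcup_vH_v\Big)=\int\max_v\gamma_v\le\Gamma+\sum_v\Pr_{g\sim\gamma_v}\big[\gamma_v(g)>\Gamma\gamma_z(g)\big].$$
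Put $\sigma=\lambda/\sqrt2$. Then $\ln\Gamma=(Y^2-\xi^2)/2=\sigma^2/2+\sigma\xi$. Under $\gamma_v$, the variable $\ln(\gamma_v/\gamma_z)$ has the form $s^2/2+sG$, where $G$ is standard normal and $s=\lambda\|v-z\|\le\sigma$. It exceeds $\ln\Gamma$ only if $G>\xi$. The sum is thus at most $qe^{-\xi^2/2}=\Gamma$.

**The value $y$ keeps volume at least $1/4$.** The region $H_y$ has volume 1. A uniform point of it is $(g,U\gamma_y(g))$, where $g=\lambda y+\zeta$, the vector $\zeta$ is standard normal, and $U$ is independent and uniform on $[0,1]$.

Consider the conditions
$$\langle\zeta,e\rangle\le X\ \text{ for every axis }e,\qquad \langle\zeta,e\rangle^2+\langle\zeta,e_v\rangle^2\le Z^2\ \text{ for every }v\in V,$$
where in the second condition $e$ is the axis of the group of $v$. The probability that any of them fails is at most $2\ell e^{-X^2/2}+ne^{-Z^2/2}\le1/8+1/16$.

Suppose that they all hold, and take $v\in V$. Then $\langle\zeta,e\rangle=Z\sin\psi'$ for some $\psi'\in[-\pi/2,\psi]$, and $\langle\zeta,e_v\rangle\le Z\cos\psi'$. By (2),
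$$\langle\zeta,\hat v\rangle\le Z\sin(\psi'+\omega_v)\le t.$$
With $a=\lambda\|v-y\|\ge2(t+1)$, we obtain
$$\ln\frac{\gamma_v(g)}{\gamma_y(g)}=a\Big(\langle\zeta,\hat v\rangle-\frac a2\Big)\le-a\le-2.$$
If also $U>1/2$, the point lies in no $H_v$ with $v\in V$. Hence $H_y\setminus\bigcup_{v\in V}H_v$ has volume at least $1/4$.

**Proof of the isolation property.** The sets $H_y\setminus\bigcup_VH_v$ and $\bigcup_VH_v$ are disjoint, and the second has volume at most $4\ell\Gamma=1/\mu$. Since $\Gamma\ge1$ and $\ell q\le2n$, we have $1/(8T)\le\mu\le1$. The Poisson process meets the first set and misses the second with probability at least
$$(1-e^{-\mu/4})\,e^{-1}\ge\frac\mu{8e}\ge\delta_0.$$
This proves (1).

**From isolation to successful decoding.** A pool passes the Decode step exactly when it contains one pair of $f$. So every recorded pair is correct, and Verify groups the recorded pairs by class. It suffices to record $\min\{|K|,k+1\}$ members of each class $K$.

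Let $\kappa=\max\{|K|,k\}$, and take the rate $p\in(\frac1{4\kappa},\frac1{2\kappa}]$. For $x\in K$, we have $\Pr[A\cap K=\{x\}]\ge p/2$. Independently, $|A\setminus K|\le n$ with probability at least $1/2$, by Markov's inequality. In that case $(f(x),f(A\setminus K))$ is admissible. By (1), the pool records $x$ with probability at least $\delta_0/(16\kappa)$. These events are disjoint for different $x$.

If $|K|\le k$, split $K$ into singleton parts. Otherwise choose $k+1$ disjoint parts of size $\lfloor|K|/(k+1)\rfloor\ge\kappa/(4k)$. One pool records a member of a given part with probability at least $\delta_0/(64k)$. All pools miss that part with probability at most $N^{-2}$. There are at most $N$ parts in total, so the failure probability is at most $1/N$.

**Number of queries.** There are $O(\log n)$ rates, $O(kT\log N)$ pools per rate, and $O(\log(NM))$ queries per pool. Now apply (4). The case $\ell=2$ is completed below. $\square$

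### 2.1 Enhancing the Filter for Two Classes

For $\ell=2$, an admissible set $V$ has diameter at most 1. So (2) holds with a single axis $e$, and a random projection, as in Indyk (2003), does better than the Poisson filter. Put
$$R=\sqrt{2\ln(8n)},\qquad t=\frac{R\sin(\theta/2)+1}{\cos(\theta/2)},\qquad B=2(t+R)+4.$$
Draw a standard normal vector $\zeta$, and mark each integer independently with probability $1/(2B)$. Let $S$ contain the values $v$ for which $\lfloor\langle\zeta,v\rangle\rfloor$ is marked.

We may assume that $V$ contains a point $v_0$. Write $\zeta=\zeta_1e+\zeta'$ with $\zeta'\perp e$. By a union bound, with probability at least $1/2$ all the numbers $|\langle\zeta',e_v\rangle|$ and $|\langle\zeta',v-v_0\rangle|$, for $v\in V$, are at most $R$. Independently, $\zeta_1\in[t,t+1]$ with probability at least $e^{-(t+1)^2/2}/\sqrt{2\pi}$.

When both events hold, (2) gives $\langle\zeta,\hat v\rangle\ge1$. Thus $\langle\zeta,v-y\rangle>1$, and $y$ receives a different integer from every $v\in V$. Moreover, $|\langle\zeta,v-v_0\rangle|\le t+1+R$, so $V$ receives at most $B$ integers. The marks then isolate $y$ with probability at least $1/(4B)$. Hence (1) holds with
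$$\delta_0=\frac{e^{-(t+1)^2/2}}{8B\sqrt{2\pi}}=n^{-\tan^2(\theta/2)}e^{-O(\sqrt{\ln n})}.$$
The rest of the construction and its analysis are unchanged.

## 3 LOWER BOUNDS ON THE LENGTH OF ANY QS FOR NOISY HFO

We now show that both exponents in Theorem 1 are optimal.

**Theorem 2.** *Assume (H). Every randomized QS for the decision version of noisy HFO has length at least $k\,n^{\rho-o(1)}$ if $\ell\to\infty$, and at least $k\,n^{1/(2c-1)-o(1)}$ if $\ell=2$.*

**Main ideas of the proof.** We generate class centers by adding noise to the outlier for time $C\approx2c-1$. We generate normal values by adding noise to the centers for time 1. Call a center *dangerous* for a query if its class would probably make the query positive.

For a useful query, dangerous centers form a small set. A random walk started at a value that the query can isolate is very likely to be in this set at time 1, but must have left it by time $C$. Lemma 1 limits how abrupt such a departure can be, and Lemma 2 turns that limit into the angle $\theta$.

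Let $P_t=e^{tL}$ be the noise operator on $\{0,1\}^d$ in which each bit flips independently at a common positive rate. It is symmetric and stochastic, with positive entries for $t>0$. Expectations, norms and inner products of functions refer to the uniform measure.

**Lemma 1.** *For nonzero functions $u,v\ge0$, put*
$$J(t)=-\ln\frac{\langle u,P_tv\rangle}{\|u\|\,\|v\|}\ge0.$$
*For every $s>0$ there are $A,B\ge0$ such that $A+B=J(s)$ and*
$$J(\lambda s)\le A/\lambda+B\lambda\qquad\text{for all }\lambda>0.$$

We use this inequality as a tool, and its proof follows known ideas. Sağlam (2018) proved discrete-time inequalities of this kind by changing the duration of a conditioned walk, and conjectured a closely related continuous-time one. For diffusions, the two terms correspond to the kinetic and Fisher terms of the entropic cost; see Conforti & Tamanini (2021, Eq. (1.4)). The hyperbolic cosine form for jump processes appears in Mielke et al. (2014).

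*Proof.* Rescale time so that $s=1$. The ratio defining $J$ does not change if we use the counting inner product, so we do that in this proof and normalize $\|u\|=\|v\|=1$. First assume $u,v>0$.

For $\sigma\in[0,1]$ put $a=P_\sigma u$, $b=P_{1-\sigma}v$ and $p_i=a_ib_i/\langle u,P_1v\rangle$. Then $p=p(\sigma)$ is a probability vector. For $i\ne j$ define
$$w_{ij}=2L_{ij}\sqrt{p_ip_j}\ge0,\qquad \eta_{ij}=\frac12\ln\frac{a_ib_j}{a_jb_i}.$$
Differentiating in $\sigma$ gives $\dot p_i=-\sum_{j\ne i}w_{ij}\sinh\eta_{ij}$.

Fix $\lambda>0$. Put $h=P_{\lambda(1-\sigma)}v$, $\chi_i=\ln(h_i/\sqrt{p_i})$ and $\xi_{ij}=\chi_j-\chi_i$. Using $\sum_i\dot p_i=0$ and $p_ih_j/h_i=\sqrt{p_ip_j}\,e^{\xi_{ij}}$, we get
$$\frac d{d\sigma}\sum_ip_i\chi_i=\sum_{i<j}w_{ij}\big(\xi_{ij}\sinh\eta_{ij}-\lambda\cosh\xi_{ij}\big)-\lambda\sum_iL_{ii}p_i=:D_\lambda(\sigma).$$

Let $\mathrm{KL}$ denote relative entropy. At $\sigma=0$, Jensen's inequality gives
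$$J(\lambda)\le-\sum_ip_i\ln\frac{u_ih_i}{p_i}=\tfrac12\mathrm{KL}(p(0)\,\|\,u^2)-\sum_ip_i\chi_i.$$
At $\sigma=1$, we have $\sum_ip_i\chi_i=-\frac12\mathrm{KL}(p(1)\,\|\,v^2)$. Hence
$$J(\lambda)\le E+\int_0^1D_\lambda(\sigma)\,d\sigma, \tag{5}$$
where $E\ge0$ is half the sum of the two relative entropies. For $\lambda=1$ we have $h=b$, so (5) is an equality and $\xi_{ij}=\eta_{ij}$.

The function $x\mapsto\cosh\sqrt x$ is convex. Thus $\cosh\xi\ge\cosh\eta+\frac{\sinh\eta}{2\eta}(\xi^2-\eta^2)$, where $\sinh\eta/\eta=1$ at $\eta=0$. Together with $2\xi\eta\le\lambda\xi^2+\eta^2/\lambda$, this yields
$$\xi\sinh\eta-\lambda\cosh\xi\le\frac{\lambda+\lambda^{-1}}2\,\eta\sinh\eta-\lambda\cosh\eta.$$
Insert this bound and $E\le E(\lambda+\lambda^{-1})/2$ into (5). None of $p,w,\eta,E$ depends on $\lambda$. We therefore obtain $J(\lambda)\le A/\lambda+B\lambda$ for constants $A,B$, with equality at $\lambda=1$. Since $J\ge0$, letting $\lambda\to0$ and $\lambda\to\infty$ shows that $A,B\ge0$.

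For general $u,v$, approximate them by positive vectors. The corresponding pairs $(A,B)$ stay bounded, and a convergent subsequence finishes the proof. $\square$

In particular, $J(t)\le(s/t)J(s)$ for $t\le s$. If $u,v$ take values in $[0,1]$, then $\|u\|\|v\|\le1$, and so
$$\langle u,P_sv\rangle\le\langle u,P_tv\rangle^{t/s}\qquad(0<t\le s). \tag{6}$$

**Lemma 2.** *Fix $C>1$ and $\varphi\in[0,\pi/2]$. Put $\alpha=\sin^2\varphi$, $\theta_C=2\arctan(1/\sqrt C)$ and $\rho_C=\sin^2\min\{\varphi+\theta_C,\pi/2\}$. Let $n\to\infty$ and $m\to\infty$, with $m=n^{\alpha+o(1)}$ and $m\nu=n^{1+o(1)}$. For any $u:\{0,1\}^d\to[0,1]$, put $b=1-e^{-\nu P_1u}$. Then*
$$I:=\mathbb E\big[u\,(1-P_Cb)^m\big]\,(1-\mathbb Eb)^m\le n^{-\rho_C+o(1)}.$$
*The dimension, the flip rate and $u$ may all depend on $n$.*

*Proof.* Suppose that the bound fails by a fixed power of $n$ along a subsequence. In particular, $I\ge2/n$ eventually. Put $\Lambda=\ln n$. Since $(1-\mathbb Eb)^m\ge1/n$, we have $\mathbb Eb\le\Lambda/m$.

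Let $u'$ equal $u$ where $1-P_Cb\ge n^{-1/m}$, and 0 elsewhere. Then $\delta:=\mathbb Eu'\ge I-1/n$. Passing to a further subsequence, $\delta=n^{-\beta+o(1)}$ for some $0\le\beta<\rho_C\le1$.

**Locating the departure.** Put $F(t)=\langle u',P_tb\rangle/\delta$. By the symmetry of $P_1$ and the inequality $xe^{-x}\le1-e^{-x}$,
$$1-F(1)\le\frac{\mathbb E[(P_1u)\,e^{-\nu P_1u}]}\delta\le\frac{\mathbb Eb}{\nu\delta}\le n^{\beta-1+o(1)}.$$
The definition of $u'$ gives $F(C)\le1-n^{-1/m}\le\Lambda/m$. As $m\to\infty$ and $\beta<1$, it follows that $F(1)-F(C)\ge n^{-o(1)}$.

Let $\varepsilon=(C-1)/\lceil\Lambda\rceil$. By telescoping, some $s\in[1,C]$ satisfies $F(s)-F(s+\varepsilon)\ge n^{-o(1)}$. Define
$$v=b\cdot P_\varepsilon(1-b),\qquad G(t)=\langle u',P_tv\rangle/\delta\le1.$$
Pointwise, $b-P_\varepsilon b\le v\le\min\{b,\,P_\varepsilon(1-b)\}$. Consequently,
$$G(s)\ge n^{-o(1)},\qquad G(1-\varepsilon)\le n^{\beta-1+o(1)},\qquad G(C)\le n^{-\alpha+o(1)}. \tag{7}$$

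**Comparing the three times.** Apply Lemma 1 to $u'$ and $v$ at time $s$. Here $J(t)=J_0-\ln G(t)$, where
$$J_0=\ln\frac{\|u'\|\|v\|}\delta\le\frac12\ln\frac{\mathbb Eb}\delta\le\Big(\frac{\beta-\alpha}2+o(1)\Big)\Lambda.$$
By (7), $A+B=J_0+o(\Lambda)$. So, with an error term independent of $\lambda$,
$$0\le-\ln G(\lambda s)\le A(\lambda^{-1}-1)+B(\lambda-1)+o(\Lambda). \tag{8}$$

Pass to a subsequence on which $s\to s_*\in[1,C]$, $A/\Lambda\to a$ and $B/\Lambda\to a'$. By (8), the function $a(\lambda^{-1}-1)+a'(\lambda-1)$ has a minimum at $\lambda=1$. Hence $a=a'$, and $0\le a\le(\beta-\alpha)/4$.

Now use (8) at $\lambda s=1-\varepsilon$ and at $\lambda s=C$. With (7), this gives
$$1-\beta\le\frac{\beta-\alpha}4\Big(\sqrt{s_*}-\frac1{\sqrt{s_*}}\Big)^2,\qquad \alpha\le\frac{\beta-\alpha}4\Big(\sqrt{\frac C{s_*}}-\sqrt{\frac{s_*}C}\Big)^2.$$
The first inequality forces $\beta>\alpha$. Solving the two quadratic inequalities, we obtain
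$$\sqrt{s_*}\ge\frac{\sqrt{1-\beta}+\sqrt{1-\alpha}}{\sqrt{\beta-\alpha}},\qquad \sqrt{\frac C{s_*}}\ge\frac{\sqrt\beta+\sqrt\alpha}{\sqrt{\beta-\alpha}}.$$
Write $\beta=\sin^2\psi$ with $\varphi<\psi<\pi/2$, and multiply:
$$\sqrt C\ge\frac{\cos\psi+\cos\varphi}{\sin\psi-\sin\varphi}=\cot\frac{\psi-\varphi}2.$$
Thus $\psi\ge\varphi+\theta_C$, which contradicts $\beta<\rho_C$. $\square$

*Proof of Theorem 2.* By passing to subsequences, we may assume that $\varphi$ converges. Fix $C>2c-1$ and a constant $\kappa$ with $c/(C+1)<\kappa<1/2$. Let each bit flip at rate $\kappa r/d$. By (H) and Chernoff's bound, noise of a fixed duration $t$ moves a point by $(\kappa t+o(1))r$, except with probability $N^{-\omega(1)}$.

**A hard pair of functions.** Draw $y$ uniformly. Given $y$, draw the following centers independently.

- If $\ell\to\infty$, put $m=\lfloor\min\{(\ell-1)/2,\ n/\ln^2N\}\rfloor$. Draw $m$ centers from $P_C(y,\cdot)$ and $m$ uniform centers. Put $m'=2m$.
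- If $\ell=2$, draw one center from $P_C(y,\cdot)$. Put $m'=1$.

Call the centers $z_1,\dots,z_{m'}$. Each argument $x$ independently picks a uniform index $i$ and a value $h(x)\sim P_1(z_i,\cdot)$.

Independently of all this, draw a uniform $k$-set $K\subset[N]$ and a uniform $x_0\notin K$. Put $W=K\cup\{x_0\}$. Let $f_{\rm yes}$ equal $y$ on $K$ and $h$ elsewhere. Let $f_{\rm no}$ equal $y$ on $W$ and $h$ elsewhere.

Two values drawn from the same center are separated by noise of duration 2, and $2\kappa<1$. Any other two of the points $y$ and $h(x)$ are either independent and uniform, or separated by noise of duration $C+1$ or $2C+2$. Since $\kappa(C+1)>c$, both functions are $(\ell,r,c)$-clustered with probability $1-o(1)$.

Each center expects at least $k(\ln^2N)/4$ arguments outside $W$. With probability $1-o(1)$, every center receives more than $k$ of them. Then $f_{\rm yes}$ has a rare class and $f_{\rm no}$ has none.

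Run a QS of length $\tau$ on both functions with the same random choices. It is correct on both with probability at least $1/3-o(1)$. Hence some fixed query $Q$ has different feedback on the two functions with probability at least $1/(4\tau)$.

**The contribution of one query.** Write $Q_x=\{v:(x,v)\in Q\}$, and put
$$H=\{x:h(x)\in Q_x\},\qquad U=\{x:y\in Q_x\},\qquad u(v)=\min\Big\{1,\frac{|\{x:v\in Q_x\}|}n\Big\}.$$
If the feedback differs, then $H\subseteq W$, $U\cap K=\emptyset$ and $x_0\in H\cup U$. So one of the following three events occurs. Recall that $(K,x_0)$ is independent of $y$, $h$ and the centers.

1. $H\setminus K=\{x_0\}$. This has probability at most $1/(N-k)\le2/N$.
2. $|H|>\log_2N$ and $H\subseteq W$. This has probability at most $1/N$, because $|W|\le N/2$.
3. $|H|\le\log_2N$ and $U\cap W=\{x_0\}$.

Given $U$, the event $U\cap W=\{x_0\}$ has probability at most $\min\{|U|/N,\ 1/(k+1)\}\le u(y)/k$. Given $y$ and the centers, $|H|$ is a sum of independent indicators with mean
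$$\mu\ge\frac n{m'}\sum_iP_1u(z_i).$$
With $t=1/\log_2N$, Markov's inequality gives $\Pr[|H|\le1/t]\le e\,\mathbb Ee^{-t|H|}\le e^{1-t\mu/2}$.

Put $\nu=n/(2m'\log_2N)$ and $b=1-e^{-\nu P_1u}$. Adding the three probabilities, we get
$$\frac1{4\tau}\le\frac3{kn}+\frac ek\,\mathbb E\Big[u(y)\prod_{i=1}^{m'}(1-b(z_i))\Big]. \tag{9}$$

**Conclusion.** If $\ell\to\infty$, the expectation in (9) is the quantity $I$ of Lemma 2. We have $m\to\infty$, $m=\ell n^{-o(1)}$ and $m\nu=n^{1-o(1)}$. Therefore $\tau\ge k\,n^{\rho_C-o(1)}$.

If $\ell=2$, the expectation is $\langle u,P_C(1-b)\rangle$. Since $\langle u,P_1(1-b)\rangle=\mathbb E[(P_1u)e^{-\nu P_1u}]\le1/\nu$, inequality (6) bounds it by $\nu^{-1/C}$. Therefore $\tau\ge k\,n^{1/C-o(1)}$.

Finally, let $C\downarrow2c-1$. Then $\theta_C\to\theta$, and both claims follow. $\square$

Randomization cannot be removed from Theorem 1.

**Theorem 3.** *Assume (H). For large $N$, every universal QS for the decision version of noisy HFO has at least $N$ queries, even for $\ell=2$.*

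*Proof.* Suppose that there are fewer than $N$ queries. Let each bit flip at rate $r/d$. Draw $z$ uniformly and $y\sim P_{c+1}(z,\cdot)$. Let $D_z$ be the Hamming ball of radius $r/2$ around $z$.

For a query $Q$ and an argument $x$, put $B=\{z:D_z\cap Q_x=\emptyset\}$. Chernoff's bound gives $\langle\mathbf 1_B,P_{1/4}\mathbf 1_{Q_x}\rangle\le e^{-r/12}$. By (6),
$$\Pr[z\in B,\ y\in Q_x]\le e^{-r/(48(c+1))}=N^{-\omega(1)}.$$
There are fewer than $N^2$ pairs $(Q,x)$. So we can fix $z,y$ such that $\Delta(z,y)\ge(c+\frac12)r$ and every set $Q_x$ containing $y$ meets $D_z$.

Now build $f$ greedily. While some query that is not yet positive contains a pair $(x,v)$ with $x$ unassigned and $v\in D_z$, set $f(x)=v$. This takes fewer than $N$ steps, so some argument $x_0$ remains unassigned. Give all remaining arguments the value $z$. The function $f$ has a single class, of size $N>k$.

Any query containing $(x_0,z)$ or $(x_0,y)$ contains a pair $(x_0,v)$ with $v\in D_z$. It was therefore made positive by another argument during the greedy phase. Changing $f(x_0)$ to $y$ thus leaves all feedback unchanged. It also produces a $(2,r,c)$-clustered function with the rare class $\{x_0\}$, a contradiction. $\square$

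## REFERENCES

A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.

Anonymous. Testing for outliers in a hidden function. Manuscript, n.d.

D. Chen and Q. Zhang. Streaming algorithms for robust distinct elements. *SIGMOD*, 2016.

G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. *J. Funct. Anal.*, 2021. arXiv:1912.10555.

G. Cormode and S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. *ACM Trans. Database Syst.*, 2005.

A. Czumaj, A. Filtser, S. H.-C. Jiang, R. Krauthgamer, P. Veselý, and M. Yang. Streaming facility location in high dimension via geometric hashing. arXiv:2204.02095, 2022.

T. Holenstein. Parallel repetition: simplifications and the no-signaling case. *STOC*, 2007.

P. Indyk. Better algorithms for high-dimensional proximity problems via asymmetric embeddings. *SODA*, 2003.

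S. H.-C. Jiang, R. Krauthgamer, and S. Sapir. Moderate dimension reduction for $k$-center clustering. *SoCG*, 2024.

S. Khanna, A. Padaki, K. Singal, and E. Waingarten. A polynomial space lower bound for diameter estimation in dynamic streams. arXiv:2510.04918, 2025.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

E. Knorr and R. Ng. Algorithms for mining distance-based outliers in large datasets. *VLDB*, 1998.

A. Mielke, M. Peletier, and D. R. M. Renger. On the relation between gradient flows and the large-deviation principle, with applications to Markov chains and diffusion. *Potential Anal.*, 2014.

A. Padaki, K. Singal, and E. Waingarten. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089, 2026.

M. Sağlam. Near log-convexity of measured heat in (discrete) time and consequences. *FOCS*, 2018. arXiv:1808.06717.

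I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.

# APPENDIX

## A DISCUSSION AND OPEN DIRECTIONS

**Other norms.** Section 2 uses only that $\Omega$ is a finite Euclidean set. For $1\le p\le2$, the function $\|v-v'\|_p^p$ on any finite set is a squared Euclidean distance (Schoenberg, 1938). On the cube it equals the Hamming distance. So for values in $\ell_p$ with separation ratio $c$, Theorem 1 holds with $c^p$ in place of $c$, and the cube shows that the exponents are optimal. The case $p>2$ is open.

**Adaptivity.** An adaptive user needs only $O(k\ell\log(NM))$ queries and no randomness. Binary search finds a pair whose value is more than $r$ away from all values found so far. Further searches find up to $k$ more members of its class, and the process repeats. The polynomial cost of noise is therefore a cost of non-adaptivity. It would be interesting to know the exponent for a fixed number of rounds.

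## B LIMITATIONS

**Boundedly many classes.** For fixed $\ell\ge3$, our results place the exponent between $1/(2c-1)$ and $(2c-1)/c^2$ but do not determine it.

**Small noise.** The lower bounds need $r=\omega(\log N)$. For $r=O(\log N)$, shorter systems may exist.

**Running time.** We count queries. Decoding takes time polynomial in the length of the QS, but we make no claim about the time needed to generate or evaluate the Poisson filter.
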